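# A Short Proof of Zaslavski's Theorem on Inexact Dynamic String-Averaging

Claude

*Autonomous unpublished manuscript*

This paper concerns the dynamic string-averaging method for finitely many strongly quasi-nonexpansive mappings of a Hilbert space with a common fixed point. The strings have bounded length, the weights are bounded away from zero, and every mapping is used at bounded intervals. Zaslavski [8, Theorem 2.1] proved that if no computational error exceeds a small constant $\delta$, then the method reaches an $O(\delta^{1/2})$-approximate solution within $O(\delta^{-1})$ iterations. We give a short, self-contained proof of his theorem, with the same hypotheses and constants. It rests on one inequality which holds along every inexact orbit and needs no prior bound on the iterates.

## 1 Preliminaries and the Main Result

The notation follows [8, Chap. 2]. Throughout, $X$ is a Hilbert space, $B(x,r)$ is the closed ball with center $x$ and radius $r$, and $a_+=\max\{a,0\}$. Empty sums equal zero.

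We are given $\bar c\in(0,1)$ and mappings $P_1,\dots,P_m:X\to X$ whose fixed point sets $\mathrm{Fix}(P_s)$ are nonempty and which satisfy

$$\|P_s(x)-z\|^2+\bar c\|x-P_s(x)\|^2\le\|x-z\|^2,\qquad x\in X,\ z\in\mathrm{Fix}(P_s).\tag{1.1}$$

The solutions of the common fixed point problem form the set $F=\bigcap_{s=1}^m\mathrm{Fix}(P_s)$. For $\epsilon>0$, its $\epsilon$-approximate solutions form the set

$$\tilde F_\epsilon=\bigcap_{s=1}^m\Big(\{y\in X:\ \|y-P_s(y)\|\le\epsilon\}+B(0,\epsilon)\Big).$$

The method depends on a number $\Delta\in(0,m^{-1}]$ and on integers $\bar q\ge m$ and $\bar N\ge1$. An *index vector*, or string, is a finite sequence $t=(t_1,\dots,t_{p(t)})$ in $\{1,\dots,m\}$. The class $\mathcal M_*$ consists of the pairs $(\Omega,w)$ in which $\Omega$ is a finite set of index vectors and

$$p(t)\le\bar q\ \text{ and }\ w(t)\ge\Delta\ \text{ for }t\in\Omega,\qquad\sum_{t\in\Omega}w(t)=1.$$

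One iteration applies the mappings along each string of $\Omega$ and averages the endpoints, each operation being carried out with an error of at most $\delta\ge0$. Precisely, we write $(y,\lambda)\in A(x,(\Omega,w),\delta)$ if there are points $y_j^{(t)}\in X$, where $t\in\Omega$ and $0\le j\le p(t)$, such that

$$y_0^{(t)}=x,\qquad\|y_j^{(t)}-P_{t_j}(y_{j-1}^{(t)})\|\le\delta,\quad j=1,\dots,p(t),\tag{1.2}$$

$$\Big\|y-\sum_{t\in\Omega}w(t)y_{p(t)}^{(t)}\Big\|\le\delta,\tag{1.3}$$

$$\lambda=\max\{\|y_j^{(t)}-y_{j-1}^{(t)}\|:\ t\in\Omega,\ 1\le j\le p(t)\}.\tag{1.4}$$

We call the $y_j^{(t)}$ the *intermediate points* of the iteration.

**Theorem 1.1** (Zaslavski [8, Theorem 2.1]). *Suppose that $M>0$, $B(0,M)\cap F\ne\emptyset$, $0<\delta\le(2\bar q\bar N)^{-1}$, and that $n_0$ is an integer with*

$$n_0\ge1+4M^2\delta^{-1}(\bar q+1)^{-1}(2M+4)^{-1}(4\bar N)^{-1}.\tag{1.5}$$

*Put*

$$\epsilon_0=\big(64\Delta^{-1}\delta(\bar q+1)(2M+4)4\bar N\bar c^{-1}\big)^{1/2},\qquad\epsilon_1=(\bar q+1)(\bar N+2)\epsilon_0.\tag{1.6}$$

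*Consider a sequence $\{(\Omega_i,w_i)\}_{i=1}^\infty\subset\mathcal M_*$ with*

$$\{1,\dots,m\}\subset\bigcup_{i=j}^{j+\bar N-1}\ \bigcup_{t\in\Omega_i}\{t_1,\dots,t_{p(t)}\},\qquad j=1,2,\dots,\tag{1.7}$$

*a starting point $x_0\in B(0,M)$, and iterates*

$$(x_i,\lambda_i)\in A(x_{i-1},(\Omega_i,w_i),\delta),\qquad i=1,2,\dots.\tag{1.8}$$

*Then for some integer $q\in[0,n_0-1]$,*

$$\|x_i\|\le3M+1,\qquad i=0,\dots,q\bar N,\tag{1.9}$$

$$\lambda_i\le\epsilon_0,\qquad i=q\bar N+1,\dots,(q+1)\bar N.\tag{1.10}$$

*Furthermore, whenever (1.10) holds for an integer $q\in[0,n_0-1]$, all $i,j\in\{q\bar N,\dots,(q+1)\bar N\}$ satisfy*

$$x_i\in\tilde F_{\epsilon_1},\qquad\|x_i-x_j\|\le(\bar q+1)\bar N\epsilon_0.\tag{1.11}$$

The proof is given in Sect. 2. String-averaging is due to Censor, Elfving and Herman [4], and the dynamic scheme used here was studied by Censor and Zaslavski [5].

The simplest earlier proof known to us is the original one [8, Sect. 2.2, (2.31)–(2.95)]. There each error adds to the squared distance from a solution a term which depends on that distance. Estimating the errors thus requires a bound on the iterates, while that bound requires a descent which outweighs the errors. The two are established together by nested inductions over strings, iterations and blocks of iterations.

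We avoid this interdependence by letting the errors accumulate in a radius and leaving its square unexpanded. The resulting inequality (Lemma 2.1) involves neither $M$, $\bar N$ nor $\epsilon_0$, and it holds for every $\delta\ge0$. One substitution into it bounds both the iterates and the number $q$.

For $\delta=0$ the lemma is known. It is the summed form of [8, (2.174)], and it also follows from the inequalities of Cegielski and Zalas [3, Propositions 4.5 and 4.6]; see [2, Facts 2.7 and 2.8] and the proof of [1, Lemma 8]. Adding up errors in the distance is standard for quasi-Fejér sequences [6]. Bounds by the square of the initial distance plus the accumulated errors occur for proximal-gradient methods in [7, Proposition 1]. The division into blocks and the passage from (1.10) to (1.11) are taken, in condensed form, from [8]. None of these results is assumed below.

## 2 Proof of Theorem 1.1

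The following inequality is the only auxiliary result that we need.

**Lemma 2.1.** *If $\delta\ge0$, $z\in F$, $\{(\Omega_i,w_i)\}_{i=1}^\infty\subset\mathcal M_*$ and (1.8) holds, then for every integer $n\ge0$,*

$$\|x_n-z\|^2+\bar c\Delta\sum_{i=1}^n(\lambda_i-\delta)_+^2\le\big(\|x_0-z\|+n(\bar q+1)\delta\big)^2.\tag{2.1}$$

*Proof.* All errors are handled by the following property.

(P) If $r,S\ge0$, $\|u-z\|^2+S\le r^2$ and $\|v-u\|\le\delta$, then $\|v-z\|^2+S\le(r+\delta)^2$.

Indeed, $\|u-z\|\le r$, so that $\|v-z\|^2\le(\|u-z\|+\delta)^2\le\|u-z\|^2+2r\delta+\delta^2$.

For $n=0$, (2.1) is an equality. Suppose that it holds for some $n$, and write it as $\|x_n-z\|^2+S\le r^2$, where $r=\|x_0-z\|+n(\bar q+1)\delta$. Take the intermediate points of iteration $n+1$ and put

$$\rho_{t,j}=\|y_{j-1}^{(t)}-P_{t_j}(y_{j-1}^{(t)})\|.$$

Follow a string $t\in\Omega_{n+1}$, starting from $y_0^{(t)}=x_n$. By (1.1), on passing from $y_{j-1}^{(t)}$ to $P_{t_j}(y_{j-1}^{(t)})$ we may add $\bar c\rho_{t,j}^2$ to the left-hand side. By (1.2) and (P), passing on to $y_j^{(t)}$ adds $\delta$ to the radius. After $p(t)\le\bar q$ such steps,

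$$\|y_{p(t)}^{(t)}-z\|^2+S+\bar c\sum_{j=1}^{p(t)}\rho_{t,j}^2\le(r+\bar q\delta)^2.\tag{2.2}$$

Average (2.2) with the weights $w_{n+1}(t)\ge\Delta$. By (1.2) and (1.4), some $\rho_{t,j}$ is at least $(\lambda_{n+1}-\delta)_+$. Since $\|\cdot-z\|^2$ is convex, the point $u=\sum_tw_{n+1}(t)y_{p(t)}^{(t)}$ therefore satisfies

$$\|u-z\|^2+S+\bar c\Delta(\lambda_{n+1}-\delta)_+^2\le(r+\bar q\delta)^2.$$

By (1.3), $\|x_{n+1}-u\|\le\delta$, and one more application of (P) gives (2.1) for $n+1$. □

**Existence of $q$.** Choose $z\in B(0,M)\cap F$, so that $\|x_0-z\|\le2M$. Put $D=2M+4$ and $\eta=\bar N(\bar q+1)\delta$. The bound on $\delta$, (1.5) and (1.6) give

$$\delta\le\eta\le1,\qquad n_0-1\ge\frac{M^2}{D\eta},\qquad\bar c\Delta\epsilon_0^2=256D\eta.$$

As $\bar c\Delta\le1$, it follows that $\epsilon_0\ge2\delta$.

Call the block $I_l=\{l\bar N+1,\dots,(l+1)\bar N\}$ *bad* if $\lambda_i>\epsilon_0$ for some $i\in I_l$. A bad block contained in $\{1,\dots,n\}$ contributes at least $\bar c\Delta\epsilon_0^2/4=64D\eta$ to the left-hand side of (2.1).

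Put $k=\lceil M^2/(D\eta)\rceil$. Then $k\le n_0-1$ and $k\eta\le M^2/D+1\le D$. Let $q$ be the largest integer in $[0,k]$ such that all blocks $I_l$ with $0\le l<q$ are bad.

For integers $0\le l\le q$ and $0\le j\le\bar N$, apply Lemma 2.1 with $n=l\bar N+j$. Writing $R=2M+j(\bar q+1)\delta\le2M+1$ and using $2R+l\eta\le3D$, we obtain

$$\|x_{l\bar N+j}-z\|^2\le(R+l\eta)^2-64Dl\eta\le R^2-61Dl\eta.\tag{2.3}$$

In particular, $\|x_{l\bar N+j}\|\le\|z\|+R\le3M+1$, which proves (1.9). For $l=q$ and $j=0$, (2.3) gives $61Dq\eta\le4M^2$, whence $q<k$. By the maximality of $q$, the block $I_q$ is not bad. This is (1.10).

**Proof of (1.11).** Now let $q\ge0$ be any integer satisfying (1.10). For $n\in I_q$, (1.4) shows that the intermediate points of iteration $n$ lie in the convex set $B(x_{n-1},\bar q\epsilon_0)$. Hence, by (1.3),

$$\|x_n-x_{n-1}\|\le\bar q\epsilon_0+\delta\le(\bar q+1)\epsilon_0.$$

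Adding at most $\bar N$ of these estimates gives the inequality in (1.11).

Let $s\in\{1,\dots,m\}$. By (1.7), some iteration $n\in I_q$ applies $P_s$ to one of its intermediate points, say $y$. By (1.2), (1.4) and the estimates just obtained, for $q\bar N\le i\le(q+1)\bar N$,

$$\|y-P_s(y)\|\le\epsilon_0+\delta\le\epsilon_1,$$

$$\|x_i-y\|\le\|x_i-x_{n-1}\|+\|x_{n-1}-y\|\le(\bar q+1)\bar N\epsilon_0+\bar q\epsilon_0\le\epsilon_1.$$

Since $s$ was arbitrary, $x_i\in\tilde F_{\epsilon_1}$, and the theorem follows. □

*Remark 2.2.* Under the hypotheses of Theorem 1.1, (2.3) gives slightly more than was stated. The smallest $q\ge0$ satisfying (1.10) is at most $\frac4{61}(n_0-1)$, and for this $q$ the bound (1.9) holds up to $i=(q+1)\bar N$.

## 3 Asymptotic Behavior of Exact Iterates

In [8, Sect. 2.7], exact iterates are treated by a separate descent argument. Lemma 2.1 covers them too.

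**Theorem 3.1.** *Suppose that $M,\epsilon>0$, $B(0,M)\cap F\ne\emptyset$ and $x_0\in B(0,M)$. If $\{(\Omega_i,w_i)\}_{i=1}^\infty\subset\mathcal M_*$ satisfies (1.7), and (1.8) holds with $\delta=0$, then the number of integers $i\ge0$ with $x_i\notin\tilde F_\epsilon$ is at most*

$$4M^2\bar q^2\bar N^3\bar c^{-1}\Delta^{-1}\epsilon^{-2}.$$

*Proof.* Put $\gamma=\epsilon/(\bar q\bar N)$. By Lemma 2.1 with $z\in B(0,M)\cap F$, at most $4M^2/(\bar c\Delta\gamma^2)$ indices $n$ have $\lambda_n>\gamma$. Each of them lies in $\{i+1,\dots,i+\bar N\}$ for at most $\bar N$ values of $i\ge0$.

For any other $i$, all of $\lambda_{i+1},\dots,\lambda_{i+\bar N}$ are at most $\gamma$. In each of these $\bar N$ iterations, the intermediate points and the new iterate lie within $\bar q\gamma$ of the preceding iterate. All of them therefore lie in $B(x_i,\epsilon)$. By (1.7), for each $s$ one of these points $y$ satisfies $\|y-P_s(y)\|\le\gamma\le\epsilon$. Hence $x_i\in\tilde F_\epsilon$. □

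Theorem 3.1 recovers [8, Theorem 2.15], whose counting argument it follows, with a slightly smaller bound.
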